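# Sharp Large Deviation Asymptotics of Quantum Privacy Guarantees Using Fourier Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tight $(\varepsilon,\delta)$-guarantees for $k$ runs of a classical mechanism are obtained by convolving a privacy loss distribution. For quantum outputs the tight $\delta$ is a spectral function of an exponentially large matrix, and the classical formula fails. We determine its asymptotics for $k$ independent copies of a fixed noncommuting pair of finite dimensional states $\rho,\sigma$, with $\sigma$ invertible, when $\varepsilon$ grows at the linear rate associated with a Rényi order $\alpha\neq1$.

For $0<\alpha<1$, a convolution formula with a logistic kernel gives $1-\delta$ with exponentially small relative error. The formula can be evaluated using FFT and has an explicit error bound for every $k$. For $\alpha>1$, the tight $\delta$ is smaller than the Rényi bound by a factor of order $k^{\alpha/2}$, in contrast to the classical $k^{1/2}$. Under a nonresonance condition we find the leading constant in closed form. Under nonlattice and nonresonance conditions, these results give the exact prefactors in the quantum Chernoff, Hoeffding and strong converse theorems.

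## 1 Introduction

Numerical accounting for differential privacy (DP) [11] is based on the privacy loss distribution (PLD) [23]. If one run of a mechanism has the PLD $\omega$ for a pair of neighbouring datasets, then $k$ runs have the tight guarantee

$$
\delta_k(\varepsilon)=\int (1-e^{\varepsilon-x})_+\,\omega^{*k}(dx). \tag{1.1}
$$

Koskela, Jälkö and Honkela [18] evaluated this integral using the fast Fourier transform (FFT) and so removed the slack of Rényi accountants; see also [13]. For large $k$ that slack is described by the Bahadur–Rao theorem [6] and by saddle-point accountants [2].

When the outputs are quantum states $\rho$ and $\sigma$, the corresponding quantity is [17]

$$
\delta_k(\varepsilon)=\operatorname{Tr}\big(\rho^{\otimes k}-e^{\varepsilon}\sigma^{\otimes k}\big)_+ . \tag{1.2}
$$

This function also determines all optimal errors of quantum hypothesis testing with $k$ copies. Their exponential rates are given by the Chernoff [4, 22], Hoeffding [15, 21] and strong converse [20] theorems. Second order expansions were obtained in [19, 25] and finite sample bounds in [5].

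The closest results to ours are recent. Cheng and Liu [9] prove a harmonic mean lower bound on the testing error and determine the error in the Chernoff setting within a factor $4+o(1)$. The preprint [26] also obtains optimal errors up to constant factors. On the computational side, the errors can be computed in time polynomial in $k$ for fixed dimension [8], approximation of the trace distance of product states is studied in [16], and a quantum moments accountant is given in [1].

We prove a quantum Bahadur–Rao theorem for a fixed noncommuting pair with $\sigma$ invertible. It has two parts, and both differ from the classical theorem.

- At Rényi orders $0<\alpha<1$, formula (1.1) is restored by using the Nussbaum–Szkoła distribution and the kernel $(1+e^{\varepsilon-x})^{-1}$. The relative error in $1-\delta_k$ is exponentially small (Theorems 4 and 6). Thus the harmonic mean bound of [9] is asymptotically exact.
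- At orders $\alpha>1$, where $\delta_k$ is small, the polynomial prefactor is $k^{-\alpha/2}$. We give its coefficient under a nonresonance condition, and explicit upper and lower coefficients without it (Theorem 8).

To our knowledge, neither leading constant was known for general noncommuting states. The asymptotic results concern independent runs and values of $\varepsilon$ of the form $ka+o(\sqrt k)$. They are not uniform in the pair of states. They do not cover the order $\alpha=1$, which corresponds to keeping $\delta$ fixed.

## 2 Differential privacy with quantum outputs

A state is a positive semidefinite matrix of trace one. We write $H_+$ for the positive part of a Hermitian matrix, $\|\cdot\|_p$ for the Schatten norms, and $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$.

**Definition 1.** A mechanism $\mathcal M$ which maps datasets to states is $(\varepsilon,\delta)$-DP if

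$$
\operatorname{Tr}T\mathcal M(X)\le e^\varepsilon\operatorname{Tr}T\mathcal M(Y)+\delta
$$

for all neighbouring datasets $X,Y$ and all matrices $0\le T\le I$.

Fix $\rho=\mathcal M(X)$ and $\sigma=\mathcal M(Y)$. For $k$ independent runs, the smallest admissible $\delta$ for this ordered pair is (1.2). The guarantee of the mechanism is the supremum over ordered pairs. We study (1.2) for real $\varepsilon$, and **we assume throughout that $\sigma$ is invertible**.

The exponential rates are expressed using

$$
\psi(\alpha)=\begin{cases}\log\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha},&0<\alpha<1,\\[2pt]
\log\operatorname{Tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha,&\alpha>1.\end{cases}
$$

The order $\alpha$ corresponds to sequences

$$
\varepsilon_k=k\psi'(\alpha)+o(\sqrt k). \tag{2.1}
$$

Let $D_{\max}=\log\|\sigma^{-1/2}\rho\sigma^{-1/2}\|_\infty$. Every rate strictly between $D(\rho\|\sigma)$ and $D_{\max}$ equals $\psi'(\alpha)$ for some $\alpha>1$ [20], and $\delta_k(\varepsilon)=0$ for $\varepsilon\ge kD_{\max}$. If $\rho$ is invertible, the orders $\alpha\in(0,1)$ cover the rates strictly between $-D(\sigma\|\rho)$ and $D(\rho\|\sigma)$.

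## 3 Privacy loss distribution

We use the PLD of the classical pair introduced by Nussbaum and Szkoła [22]. Detailed proofs for this section are given in Appendix A.

**Definition 2.** Let $\rho=\sum_i\rho_iP_i$ and $\sigma=\sum_j\sigma_jQ_j$ be spectral decompositions into rank one projections. The PLD $\omega$ gives the mass $\rho_i\operatorname{Tr}P_iQ_j$ to the point $\log(\rho_i/\sigma_j)$, for all $i,j$ with $\rho_i>0$.

Tensor products of pairs correspond to convolutions of PLDs. The link to (1.2) is the following exact formula, which is based on Coulson's integral for the trace norm [10].

**Lemma 3.** For positive semidefinite matrices $A,B$ and $y>0$, let $M_y=A(y+iA)^{-1}B(y-iB)^{-1}$. Then

$$
\operatorname{Tr}(A-B)_+=\operatorname{Tr}A-\frac1\pi\int_0^\infty\sum_{n\ge1}\frac{\operatorname{Re}\operatorname{Tr}M_y^n}{n}\,dy .
$$

The term $n=1$ depends only on the PLD. The remaining terms are controlled by

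$$
q(\alpha)=\operatorname{Tr}\big(\rho^{\alpha/2}\sigma^{(1-\alpha)/2}\big)^2
=e^{\psi(\alpha)}-\tfrac12\big\|[\rho^{\alpha/2},\sigma^{(1-\alpha)/2}]\big\|_2^2,\qquad 0<\alpha<1. \tag{3.1}
$$

**Theorem 4.** Let

$$
\widehat\delta_k(\varepsilon)=\int\frac{\omega^{*k}(dx)}{1+e^{\varepsilon-x}} .
$$

For all $k\ge1$, $\varepsilon\in\mathbb R$ and $\alpha\in(0,1)$,

$$
0\le\widehat\delta_k(\varepsilon)-\delta_k(\varepsilon)\le\frac{e^{(1-\alpha)\varepsilon}\,q(\alpha)^k}{\alpha(1-\alpha)} .
$$

For a tensor product of $k$ different pairs, the same holds with $\omega_1*\cdots*\omega_k$ and $q_1(\alpha)\cdots q_k(\alpha)$.

The constant does not depend on the dimension. By (3.1), $q(\alpha)<e^{\psi(\alpha)}$ exactly when $\rho$ and $\sigma$ do not commute.

## 4 The Fourier transform on a logarithmic scale

Traces of products of complex powers are multiplicative under tensor products. The next lemma reduces our integrals to such traces.

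**Lemma 5.** Let $n\ge2$ and $f_j(x)=\int_{\mathbb R}x^{p_j+it}h_j(t)\,dt$ for $1\le j\le n$. Suppose the $h_j$ are continuous, bounded and integrable, $p_j\ge0$, and $\sum_jp_j=1$. Then, for $x_j>0$,

$$
\int_0^\infty\prod_jf_j(x_j/u)\,du=2\pi\int_{t_1+\dots+t_n=0}\prod_jh_j(t_j)\,x_j^{p_j+it_j}\,dt_2\cdots dt_n .
$$

*Proof.* Substitute $u=e^y$. Each function $e^{p_jy}f_j(x_je^{-y})$ is the Fourier transform of $h_j(t)x_j^{p_j+it}$, so it is bounded and square integrable. Their product is therefore integrable. The claim is Fourier inversion at zero for the convolution. ∎

If $p_j>0$ we also allow $x_j=0$, in which case both sides vanish. We apply the lemma to traces by expanding each matrix in its eigenbasis.

We also use the Araki–Lieb–Thirring inequality [3]: for $F,H\ge0$, $r\ge1$ and $s>0$,

$$
\operatorname{Tr}(F^{1/2}HF^{1/2})^{rs}\le\operatorname{Tr}(F^{r/2}H^rF^{r/2})^{s}. \tag{4.1}
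$$

## 5 Description of the method for $\alpha<1$

### 5.1 The accountant

Theorem 4 leads to the following modification of the accountant of [18].

> **Algorithm 1.** Input: $\rho,\sigma,k,\varepsilon$ and a grid width $\Delta x$.
>
> 1. Diagonalise $\rho$ and $\sigma$ and form $\omega$.
> 2. Round the atoms of $\omega$ up to $\Delta x\,\mathbb Z$.
> 3. Compute the $k$-fold convolution $(C_\ell)$ by FFT, with enough zero padding to avoid wrap-around.
> 4. Return $\widetilde\delta=\sum_\ell C_\ell\,(1+e^{\varepsilon-\ell\Delta x})^{-1}$.

Rounding increases the total loss by at most $k\Delta x$. Hence, in exact arithmetic,

$$
\delta_k\le\widehat\delta_k\le\widetilde\delta\qquad\text{and}\qquad1-\widehat\delta_k\le e^{k\Delta x}(1-\widetilde\delta).
$$

The output is always a valid upper bound, and only matrices of a single run are diagonalised.

### 5.2 Error estimate and exact asymptotics

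We call $\omega$ lattice if it is supported on a set $x_0+h\mathbb Z$. We then take $h$ maximal.

**Theorem 6.** Suppose $[\rho,\sigma]\neq0$, $0<\alpha<1$, and (2.1) holds. Then, for some $c>0$,

$$
1-\delta_k(\varepsilon_k)=\big(1-\widehat\delta_k(\varepsilon_k)\big)\big(1+O(e^{-ck})\big).
$$

If $\omega$ is not lattice, then

$$
1-\delta_k(\varepsilon_k)\sim\frac{\pi}{\sin\pi\alpha}\cdot\frac{e^{k\psi(\alpha)+(1-\alpha)\varepsilon_k}}{\sqrt{2\pi k\psi''(\alpha)}} . \tag{5.1}
$$

In the lattice case, $\pi/\sin\pi\alpha$ is replaced by $h\sum_{x\in kx_0-\varepsilon_k+h\mathbb Z}e^{(1-\alpha)x}/(1+e^x)$.

*Proof.* The tilted probability measure $\omega_\alpha(dx)=e^{(\alpha-1)x-\psi(\alpha)}\omega(dx)$ has mean $\psi'(\alpha)$ and variance $\psi''(\alpha)$. The variance is positive. Otherwise each basis eigenvector in the support of $\rho$ would be an eigenvector of $\sigma$, and the states would commute. We have

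$$
1-\widehat\delta_k(\varepsilon)=e^{k\psi(\alpha)+(1-\alpha)\varepsilon}\int\frac{e^{(1-\alpha)(x-\varepsilon)}}{1+e^{x-\varepsilon}}\,\omega_\alpha^{*k}(dx).
$$

In the nonlattice case, the local limit theorem [24] says that the mass of an interval of fixed length agrees with its Gaussian approximation up to $o(k^{-1/2})$, uniformly in the position of the interval. In the lattice case, the mass of a lattice point is $h$ times the Gaussian density, with the same uniform error [12].

The integrand is continuous and decays exponentially in both directions, and its Lebesgue integral is $\pi/\sin\pi\alpha$. This gives the stated asymptotics for $1-\widehat\delta_k$. The lattice sum is bounded away from zero. Therefore, in both cases, Theorem 4 bounds the relative error by $O\big(\sqrt k\,(q(\alpha)e^{-\psi(\alpha)})^k\big)$, which is exponentially small by (3.1). ∎

For commuting states, (1.1) gives the constant $1/(\alpha(1-\alpha))$ in place of $\pi/\sin\pi\alpha$. At $\alpha=\frac12$, any failure of commutativity thus changes the constant from $4$ to $\pi$.

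## 6 Small values of $\delta$: the case $\alpha>1$

Theorem 4 gives no relative accuracy when $\delta_k$ is exponentially small. Fix $\alpha>1$ and a noncommuting pair, and define the tilted state

$$
\tau=e^{-\psi(\alpha)}\big(\sigma^{-\beta/2}\rho\,\sigma^{-\beta/2}\big)^\alpha,\qquad\beta=1-1/\alpha .
$$

It does not commute with $\sigma$. The leading constant is a product of two factors, which we now define.

### 6.1 The Gaussian factor

Let $L=\log\sigma-\log\tau+D(\tau\|\sigma)I$, with $\log\tau=0$ on the kernel of $\tau$. Let $\tau_i$ be the eigenvalues of $\tau$, and let $L_{ij}$ be the entries of $L$ in a corresponding eigenbasis. For $x\in[0,1]$ set

$$
w(x)=\sum_{i,j:\ \tau_i>0,\ \tau_j=x\tau_i}\tau_i|L_{ij}|^2 .
$$

Put $v=w(1)$. Let $x_1<\dots<x_p$ be the points of $[0,1)$ where $w>0$. Noncommutativity means that $p\ge1$. With $w_l=w(x_l)$ and $r_l=x_l^{1/\alpha}$, define

$$
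\Phi(z)=\sum_{l=1}^p\frac{w_l(1-x_l)(1-r_l^2)}{(1-r_lz)(1-r_l/z)} .
$$

On $(r_l,r_{l+1})$ this function is positive near the left endpoint and tends to $-\infty$ at the right endpoint. It therefore has a zero $\tilde r_l$ there. As a function of $z+1/z$, its numerator has degree at most $p-1$. Hence there is a unique $\kappa>0$ such that

$$
\Phi(z)=\kappa\,\frac{\prod_{l=1}^{p-1}(1-\tilde r_lz)(1-\tilde r_l/z)}{\prod_{l=1}^p(1-r_lz)(1-r_l/z)} . \tag{6.1}
$$

We set

$$
c_\alpha=(2\pi\kappa)^{-\alpha/2}\Big(1+\frac{\alpha v}{\Phi(1)}\Big)^{-1/2}\,\frac{\prod_{l=1}^p(1-r_l^\alpha)}{\prod_{l=1}^{p-1}(1-\tilde r_l^{\,\alpha})} . \tag{6.2}
$$

### 6.2 Periodisation

The set $\Lambda=\{t\in\mathbb R:[\sigma^{it},\rho]=0\}$ is a proper closed subgroup of $\mathbb R$. Thus $\Lambda=\{0\}$ or $\Lambda=(2\pi/h)\mathbb Z$ for some $h>0$. Let

$$
g(y)=\frac{e^{\beta y}}{1+e^y},\qquad
G(y)=\begin{cases}\int g=\pi/\sin(\pi/\alpha),&\Lambda=\{0\},\\[2pt] h\sum_{n\in\mathbb Z}g(y+nh),&\Lambda=(2\pi/h)\mathbb Z.\end{cases}
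$$

We write $\langle\cdot\rangle$ for the mean of a constant or periodic function.

**Definition 7.** The order $\alpha$ is *nonresonant* if $|\operatorname{Tr}\tau^{1-i\ell}\sigma^{i\ell}|<1$ for all $\ell\in\Lambda\setminus\{0\}$.

Every order is nonresonant when $\Lambda=\{0\}$. If $\rho$ is invertible, all but countably many orders are nonresonant (Lemma B.4).

### 6.3 The asymptotic formula

**Theorem 8.** Suppose $[\rho,\sigma]\ne0$, $\alpha>1$, and (2.1) holds. Write

$$
\delta_k(\varepsilon_k)=I_k\;k^{-\alpha/2}\,e^{k\psi(\alpha)+(1-\alpha)\varepsilon_k}.
$$

Then

$$
0<c_\alpha(\min G)^\alpha\le\liminf_kI_k\le\limsup_kI_k\le c_\alpha(\max G)^\alpha .
$$

If $\alpha$ is nonresonant, then $I_k\to c_\alpha\langle G^\alpha\rangle$.

The exponential factor is the Rényi bound on $\delta_k$. That bound is therefore too large by a factor of order $k^{\alpha/2}$.

The proof is given in Appendix B. We write $I_k$ as an integrated eigenvalue count and compute the moments of the counting measure by Lemma 5. The limiting moments are those of a Gaussian operator, whose spectrum is found by a discrete Fourier transform.

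## 7 Consequences and examples

### 7.1 Optimal errors of tests

With equal priors, the smallest probability of error in distinguishing $\rho^{\otimes k}$ from $\sigma^{\otimes k}$ is $\frac12(1-\delta_k(0))$. The optimal power at level $b$ is

$$
\pi_k(b)=\max\{\operatorname{Tr}T\rho^{\otimes k}:0\le T\le I,\ \operatorname{Tr}T\sigma^{\otimes k}\le b\}.
$$

**Corollary 9.** Suppose $[\rho,\sigma]\ne0$.

(a) *(Chernoff.)* If $\omega$ is not lattice and $\psi'(\alpha)=0$ for some $\alpha\in(0,1)$, then

$$
\tfrac12(1-\delta_k(0))\sim\frac{\pi}{2\sin\pi\alpha}\cdot\frac{(\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha})^k}{\sqrt{2\pi k\psi''(\alpha)}} .
$$

For (b) and (c), let $\log b_k=k(\psi(\alpha)-\alpha\psi'(\alpha))+o(\sqrt k)$ and

$$
E_k=\alpha|1-\alpha|^{(1-\alpha)/\alpha}\,e^{k\psi(\alpha)/\alpha}\,b_k^{1-1/\alpha}.
$$

(b) *(Hoeffding.)* If $0<\alpha<1$ and $\omega$ is not lattice, then

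$$
1-\pi_k(b_k)\sim\Big(\frac{\pi}{\sin(\pi\alpha)\sqrt{2\pi k\psi''(\alpha)}}\Big)^{1/\alpha}E_k .
$$

(c) *(Strong converse.)* If $\alpha>1$ is nonresonant, then

$$
\pi_k(b_k)\sim\big(c_\alpha\langle G^\alpha\rangle\big)^{1/\alpha}\,k^{-1/2}E_k .
$$

*Proof.* Part (a) is (5.1) with $\varepsilon_k=0$.

For (c), Lagrange duality gives $\pi_k(b)=\inf_{\gamma>0}\{\delta_k(\log\gamma)+\gamma b\}$. Write Theorem 8 as $\delta_k(\varepsilon_k)\sim K_ke^{(1-\alpha)\varepsilon_k}$, and set $\gamma_k=(|1-\alpha|K_k/b_k)^{1/\alpha}$. For fixed $y>0$, the sequence $\log(y\gamma_k)$ satisfies (2.1). Hence

$$
\frac{\delta_k(\log(y\gamma_k))+y\gamma_kb_k}{\gamma_kb_k}\longrightarrow\frac{y^{1-\alpha}}{\alpha-1}+y .
$$

These functions are convex in $y$, and the limit has its unique minimum at $y=1$. Their infima therefore converge to $\alpha/(\alpha-1)$, which gives (c). The same argument with $\delta_k-1$ in place of $\delta_k$, and with $K_k$ taken from (5.1), gives (b). ∎

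The power $k^{-1/2}$ in (c) does not depend on the rate. For classical distributions it is $k^{-1/(2\alpha)}$.

### 7.2 Examples

**Pure $\rho$.** Here $p=1$, $x_1=0$ and $v=0$, and $\kappa=w_1$ is the variance of $\log\sigma$ in the state $\tau$. If $\Lambda=\{0\}$, then

$$
I_k\to\Big(\frac{\pi}{\sin(\pi/\alpha)\sqrt{2\pi w_1}}\Big)^{\alpha}.
$$

This case can be checked directly. The number $\delta_k$ solves $\operatorname{Tr}\rho^{\otimes k}(\delta_k+e^\varepsilon\sigma^{\otimes k})^{-1}=1$, and the scalar local limit theorem applied to this equation gives the same constant.

**Qubits.** For noncommuting invertible $2\times2$ states with $\tau_1>\tau_2$, put $x=\tau_2/\tau_1$, $r=x^{1/\alpha}$ and $w=\tau_1|L_{12}|^2$. Then

$$
c_\alpha=\frac{1-x}{\big(2\pi w(1-x)(1-r^2)\big)^{\alpha/2}}\Big(1+\frac{\alpha v(1-r)}{w(1-x)(1+r)}\Big)^{-1/2}.
$$

Here $h=|\log(\sigma_1/\sigma_2)|$, and $\alpha$ is nonresonant exactly when $(\log x)/h$ is irrational.

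## 8 Conclusions

For a fixed noncommuting pair of states, a single scalar convolution gives $1-\delta_k$ with exponentially small relative error at every order $\alpha\in(0,1)$. At nonresonant orders $\alpha>1$, the tight $\delta_k$ is given up to a factor $1+o(1)$ by a formula involving only single-run matrices.

We have not determined the constant term of $\varepsilon_k(\delta)$ for fixed $\delta$. It would also be interesting to describe the transition to the classical formulas when the commutator tends to zero with $k$.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3

For real $x$ we have $|x|=\frac2\pi\int_0^\infty\log|1+ix/y|\,dy$. Thus $\|H\|_1=\frac2\pi\int_0^\infty\log|\det(I+iH/y)|\,dy$ for Hermitian $H$. Multiplying out shows that

$$
I+i(A-B)/y=(I+iA/y)(I-M_y)(I-iB/y).
$$

Therefore

$$
\|A-B\|_1=\operatorname{Tr}A+\operatorname{Tr}B+\frac2\pi\int_0^\infty\log|\det(I-M_y)|\,dy .
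$$

Now use $2\operatorname{Tr}(A-B)_+=\|A-B\|_1+\operatorname{Tr}(A-B)$. Since $\|M_y\|_\infty<1$, the logarithm can be expanded in its power series. ∎

### A.2 Proof of Theorem 4

Let $A=\sum_ia_iP_i$ and $B=\sum_jb_jQ_j$, with $a_i\ge0$ and $b_j>0$. Set

$$
\mathcal E=\operatorname{Tr}A-\operatorname{Tr}(A-B)_+,\qquad
\mathcal H=\sum_{i,j}\frac{a_ib_j}{a_i+b_j}\operatorname{Tr}P_iQ_j,\qquad
\mathcal Q=\operatorname{Tr}\big(A^{\alpha/2}B^{(1-\alpha)/2}\big)^2 .
$$

We show that

$$
0\le\mathcal E-\mathcal H\le\frac{\mathcal Q}{\alpha(1-\alpha)} . \tag{A.1}
$$

For $A=\rho^{\otimes k}$ and $B=e^\varepsilon\sigma^{\otimes k}$ we have $\mathcal E=1-\delta_k$, $\mathcal H=1-\widehat\delta_k$ and $\mathcal Q=e^{(1-\alpha)\varepsilon}q(\alpha)^k$. So (A.1) implies the theorem, and it does so for different pairs in the same way.

**Lower bound.** This is the harmonic mean bound of [9], and we include the argument, which goes back to [22]. Let $T$ project onto the positive spectral subspace of $A-B$. By the Cauchy–Schwarz and triangle inequalities,

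$$
\mathcal E=\sum_{i,j}\big(a_i\|P_i(I-T)Q_j\|_2^2+b_j\|P_iTQ_j\|_2^2\big)\ge\mathcal H .
$$

**The first term of the series.** For $a,b>0$, the residue theorem gives

$$
\frac1\pi\int_0^\infty\operatorname{Re}\frac{ab}{(y+ia)(y-ib)}\,dy=\frac{ab}{a+b} .
$$

Hence the term $n=1$ of Lemma 3 contributes exactly $\mathcal H$ to $\mathcal E$.

**The terms $n\ge2$.** Let $f(x)=x/\sqrt{1+x^2}$, $F_A=f(A/y)$ and $F_B=f(B/y)$. Then $M_y=F_A^{1/2}UF_A^{1/2}F_B^{1/2}VF_B^{1/2}$ for some unitaries $U,V$. Hölder's inequality and (4.1), with $r=n/2$ and $s=2$, give

$$
|\operatorname{Tr}M_y^n|\le\|F_A^{1/2}F_B^{1/2}\|_{2n}^{2n}\le\operatorname{Tr}\big(F_A^{n/2}F_B^{n/2}\big)^2 .
$$

Put $\mu(x)=\min\{1,x\}$. By Bernoulli's inequality,

$$
f(x)^{n/2}=(1+x^{-2})^{-n/4}\le\big(1+\tfrac n{2x^2}\big)^{-1/2}\le\mu\big(x\sqrt{2/n}\big).
$$

The function $\operatorname{Tr}(FH)^2$ is monotone in each of $F,H\ge0$. After rescaling $y$ we obtain

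$$
\int_0^\infty|\operatorname{Tr}M_y^n|\,dy\le\sqrt{2/n}\;J,\qquad J=\int_0^\infty\operatorname{Tr}\big(\mu(A/y)\mu(B/y)\big)^2dy .
$$

Since $\frac{\sqrt2}\pi\sum_{n\ge2}n^{-3/2}\le\frac{2\sqrt2}\pi<1$, it follows that $\mathcal E-\mathcal H\le J$.

**Bound for $J$.** For $0<s<1$, Mellin inversion gives

$$
\mu(x)=\int x^{s+it}h_s(t)\,dt,\qquad h_s(t)=\frac1{2\pi(s+it)(1-s-it)} .
$$

The real part of $(s+it)(1-s-it)$ is $t^2+\eta_s^2$, where $\eta_s=\sqrt{s(1-s)}$. So $|h_s|$ is at most $1/(2\eta_s)$ times the Cauchy density of scale $\eta_s$.

Apply Lemma 5 with $s=\alpha/2$ for the two factors $\mu(A/y)$ and with $s'=(1-\alpha)/2$ for the two factors $\mu(B/y)$. By Hölder's inequality, each resulting trace has modulus at most $\|A^{s/2}B^{s'/2}\|_4^4=\mathcal Q$. The scales of Cauchy densities add under convolution, so

$$
J\le\frac{2\pi\,\mathcal Q}{16\eta_s^2\eta_{s'}^2\cdot\pi(2\eta_s+2\eta_{s'})} .
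$$

Finally, $16\eta_s^2\eta_{s'}^2=\alpha(1-\alpha)(2-\alpha)(1+\alpha)\ge2\alpha(1-\alpha)$ and $\eta_s+\eta_{s'}\ge s+s'=\frac12$. This proves (A.1). ∎

## Appendix B. Proofs for Section 6

We write $\psi=\psi(\alpha)$, $D_\tau=D(\tau\|\sigma)$, $\boldsymbol\tau=\tau^{\otimes k}$ and $\boldsymbol\sigma=\sigma^{\otimes k}$. Let $N(Y)$ be the number of eigenvalues of $Y$ greater than one, counted with multiplicity. We use the conventions $0^0=1$ and $0^\zeta=0$ for $\operatorname{Re}\zeta>0$.

### B.1 Integral representation

We first express $\delta_k$ through the spectra of the matrices $\rho^{\otimes k}(\boldsymbol\sigma+s)^{-1}$. Related trace formulas appear in [7].

**Lemma B.1.** Let $\Gamma_k=k^{\alpha/2}e^{\alpha\varepsilon_k-k\psi}$ and

$$
Y_k(u)=\sqrt k\,(\boldsymbol\tau/u)^{\frac1{2\alpha}}\,g\big(\log(\Gamma_k\boldsymbol\sigma/u)\big)\,(\boldsymbol\tau/u)^{\frac1{2\alpha}} . \tag{B.1}
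$$

Then $I_k=\int_0^\infty N(Y_k(u))\,du$ and $\log\Gamma_k=kD_\tau+o(\sqrt k)$.

*Proof.* Put $\gamma=e^{\varepsilon_k}$. The trace of $H_+$ is the integral over $y>0$ of the number of eigenvalues of $H$ above $y$. Substituting $y=\gamma s$ and using Sylvester's law of inertia, we get

$$
\delta_k(\varepsilon_k)=\gamma\int_0^\infty N\big(\gamma^{-1}(\boldsymbol\sigma+s)^{-1/2}\rho^{\otimes k}(\boldsymbol\sigma+s)^{-1/2}\big)\,ds .
$$

We have $\rho^{\otimes k}=e^{k\psi/\alpha}\boldsymbol\sigma^{\beta/2}\boldsymbol\tau^{1/\alpha}\boldsymbol\sigma^{\beta/2}$ and $\boldsymbol\sigma^\beta(\boldsymbol\sigma+s)^{-1}=s^{-1/\alpha}g(\log(\boldsymbol\sigma/s))$. So the matrix inside $N$ has the same nonzero spectrum as $Y_k(\Gamma_ks)$. Since $\gamma/\Gamma_k=k^{-\alpha/2}e^{k\psi+(1-\alpha)\varepsilon_k}$, the first claim follows.

Next let $C=\sigma^{-\beta/2}\rho\sigma^{-\beta/2}$. Since $d\beta/d\alpha=\alpha^{-2}$, differentiation gives $\psi'=\operatorname{Tr}\tau\log C-\alpha^{-1}\operatorname{Tr}\tau\log\sigma$. Thus $\alpha\psi'-\psi=D_\tau$, and (2.1) gives the second claim. ∎

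### B.2 A Gaussian operator and its spectrum

The limit is described by the oscillator model of quantum local asymptotic normality [14]. Let $a_1,\dots,a_p$ be the annihilation operators of $p$ oscillators, and set

$$
\theta=\bigotimes_{l=1}^p(1-x_l)\,x_l^{a_l^\dagger a_l},\qquad X=\sum_{l=1}^p\sqrt{w_l(1-x_l)}\,(a_l+a_l^\dagger).
$$

Every positive power of $\theta$ is trace class. For a function $R$, write

$$
Q[R](\zeta,t)=\tfrac12R(0)\sum_{j=1}^mt_j^2+\sum_{j<j'}t_jt_{j'}R(\zeta_{j+1}+\dots+\zeta_{j'}).
$$

Suppose $\operatorname{Re}\zeta_j>0$ and $\sum_j\zeta_j=n$ is real. Wick's formula for thermal states is

$$
\operatorname{Tr}\prod_{j=1}^m\theta^{\zeta_j}e^{it_jX}=(\operatorname{Tr}\theta^n)\,e^{-Q[R_n](\zeta,t)},\qquad
R_n(z)=\sum_lw_l(1-x_l)\frac{x_l^z+x_l^{n-z}}{1-x_l^n}. \tag{B.2}
$$

It can be checked one oscillator at a time. If $x_l=0$, each power of $\theta$ is the vacuum projection and the formula is immediate. If $x_l>0$ and $\zeta_2,\dots,\zeta_m$ are imaginary, it follows from $\theta^za_l\theta^{-z}=x_l^{-z}a_l$, the Weyl relations and the Gaussian characteristic function of a thermal state. It extends to the stated range by analyticity.

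Taking $m=2$ and $t_2=-t_1$ in (B.2) shows that, for every $\eta>0$,

$$
\|\theta^\eta e^{itX}\theta^\eta\|_2\le C e^{-ct^2} \tag{B.3}
$$

with constants $C,c>0$ depending on $\eta$. Splitting off a factor $\theta^{\eta/2}$ on each side gives the same bound in trace norm. We may therefore define the trace class operators

$$
\mathcal K(\xi)=\frac1{2\pi}\int\theta^{\frac1{2\alpha}}e^{it(X+\xi)}\theta^{\frac1{2\alpha}}\,dt,\qquad\xi\in\mathbb R .
$$

They are positive semidefinite. Indeed, inserting $e^{-\eta t^2}$ in the integral turns the middle factor into a nonnegative function of $X$, and we can let $\eta\to0$.

**Lemma B.2.** If $\xi\sim\mathcal N(0,v)$, then $\mathbb E\operatorname{Tr}\mathcal K(\xi)^\alpha=c_\alpha$.

*Proof.* For an integer $m\ge1$, apply (B.2) with all $\zeta_j=1/\alpha$. Then $Q[R_{m/\alpha}]=\frac12t^T\Sigma t$, where

$$
\Sigma_{jj'}=\sum_lw_l(1-x_l)\sum_{n\in\mathbb Z}r_l^{|j-j'+nm|}.
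$$

This matrix is circulant, with eigenvalues $\Phi(e^{2\pi ij/m})>0$. The constant vector has the eigenvalue $\Phi(1)$. By (6.1),

$$
\det\Sigma=\kappa^m\,\frac{\prod_l(1-\tilde r_l^{\,m})^2}{\prod_l(1-r_l^m)^2} .
$$

Also $\operatorname{Tr}\theta^{m/\alpha}=\prod_l(1-x_l)^{m/\alpha}(1-r_l^m)^{-1}$. Integrating over $t\in\mathbb R^m$ gives

$$
\operatorname{Tr}\mathcal K(\xi)^m=\frac{\lambda(\xi)^m}{\prod_l(1-\tilde r_l^{\,m})},\qquad
\lambda(\xi)=\frac{e^{-\xi^2/(2\Phi(1))}}{\sqrt{2\pi\kappa}}\prod_l(1-x_l)^{1/\alpha}.
$$

The power sums of a summable nonnegative sequence determine its nonzero terms. Hence the nonzero eigenvalues of $\mathcal K(\xi)$ are $\lambda(\xi)\prod_l\tilde r_l^{\,n_l}$, where $n_1,\dots,n_{p-1}$ range over the nonnegative integers. The last display therefore also holds with $\alpha$ in place of $m$. Averaging over $\xi$ gives (6.2). ∎

### B.3 Convergence of the eigenvalue count

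In this subsection $g$ may be any nonnegative Schwartz function. Let $\hat g(t)=\int g(y)e^{-ity}dy$ and $G(y)=\sum_{\ell\in\Lambda}\hat g(\ell)e^{i\ell y}$. By Poisson summation, this agrees with the definition in Section 6.2.

**Lemma B.3.** Suppose that $\alpha$ is nonresonant, or that $\hat g$ vanishes on $\Lambda\setminus\{0\}$. Then the matrices (B.1) satisfy

$$
\int_0^\infty N(Y_k(u))\,du\to c_\alpha\langle G^\alpha\rangle .
$$

*Proof.* Let $\xi\sim\mathcal N(0,v)$, and let $U$ be independent of $\xi$ and uniform over a period of $G$. Define $Y_\infty(u)=G(U)u^{-1/\alpha}\mathcal K(\xi)$. By Lemma B.2,

$$
\mathbb E\int_0^\infty N(Y_\infty(u))\,du=c_\alpha\langle G^\alpha\rangle . \tag{B.4}
$$

The value is the same if eigenvalues equal to one are also counted.

**Step 1: truncation.** Fix $M>0$ and a smooth compactly supported $\chi:[0,\infty)\to[0,1]$ which equals one on $[0,M]$. Let

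$$
Y_k^\chi(u)=\chi(\boldsymbol\tau/u)^{1/2}\,Y_k(u)\,\chi(\boldsymbol\tau/u)^{1/2},
$$

and define $Y_\infty^\chi$ in the same way using $\theta$.

The quadratic forms of $Y_k(u)$ and $Y_k^\chi(u)$ agree on the spectral subspace $\{\boldsymbol\tau\le Mu\}$. By the min-max principle, their eigenvalue counts differ by at most its codimension. The integral of this codimension over $u$ is $\operatorname{Tr}\boldsymbol\tau/M=1/M$. The same holds for $Y_\infty$.

For $E\subset(0,\infty)$, let $\nu_k(E)$ be the integral over $u$ of the number of eigenvalues of $Y_k^\chi(u)$ in $E$. Define $\nu_\infty$ likewise, with an expectation. We show that the moments of $\nu_k$ of every integer order $m>\alpha$ converge to those of $\nu_\infty$.

**Step 2: a Fourier formula for the moments.** Put $\varphi(x)=x^{1/\alpha}\chi(x)$. The function $y\mapsto e^{-y/m}\varphi(e^y)$ is Schwartz, with seminorms bounded uniformly over the integers $m>\alpha$. Hence

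$$
\varphi(x)=\int x^{1/m+is}\varphi_m(s)\,ds,
$$

where $\varphi_m$ is continuous and $\|\varphi_m\|_{L^1}$ and $\|\varphi_m\|_{L^\infty}$ are bounded uniformly in $m$. Lemma 5 gives

$$
\int y^m\nu_k(dy)=\frac{k^{m/2}}{(2\pi)^{m-1}}\int\Big(\prod_{j=1}^m\varphi_m(s_j)\hat g(t_j)\Big)\Gamma_k^{iT}\,W^k\;ds_2\cdots ds_m\,dt. \tag{B.5}
$$

Here $t\in\mathbb R^m$, $T=\sum_jt_j$, $s_1=-T-s_2-\dots-s_m$, and

$$
W=\operatorname{Tr}\prod_{j=1}^m\tau^{1/m+is_j}\sigma^{it_j}.
$$

**Step 3: a dominating function.** Since $m\ge2$, Hölder's inequality and (4.1), with $r=m/2$ and $s=1$, give

$$
|W|\le\prod_j\big\|\tau^{\frac1{2m}}\sigma^{it_j}\tau^{\frac1{2m}}\big\|_m\le\prod_j\Omega(t_j)^{1/m}, \tag{B.6}
$$

where

$$
\Omega(t)=\operatorname{Tr}\tau^{1/2}\sigma^{it}\tau^{1/2}\sigma^{-it}=\sum_{i,j}\|Q_i\tau^{1/2}Q_j\|_2^2\cos\big(t\log(\sigma_i/\sigma_j)\big).
$$

We have $0\le\Omega\le1$. Moreover, $\Omega(t)=1$ exactly when $\sigma^{it}$ commutes with $\tau$, that is, when $t\in\Lambda$.

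By noncommutativity, some term of the sum has a nonzero frequency $\lambda$ and a coefficient $c>0$. Then $\Omega(t)\le1-c(1-\cos\lambda t)$ and $\lambda\Lambda\subset2\pi\mathbb Z$. It follows that

$$
\sqrt k\int_n^{n+1}\Omega(t)^{k/m}dt\le C\sqrt m\qquad\text{for all }n\in\mathbb Z\text{ and }k\ge1 .
$$

Since $\sum_n\sup_{[n,n+1]}|\hat g|<\infty$, we obtain

$$
\int y^m\nu_k(dy)\le(C'\sqrt m)^m, \tag{B.7}
$$

with $C'$ independent of $k$ and $m$.

Now fix $m$. The same estimate shows that the part of (B.5) outside the cube $t\in[-S,S]^m$ tends to zero as $S\to\infty$, uniformly in $k$. Take $S\notin\Lambda$. Inside the cube, the part outside a fixed small neighbourhood of $\Lambda^m$ is exponentially small in $k$, by (B.6).

Near a point $\ell\in\Lambda^m$, substitute $t=\ell+t'/\sqrt k$. This absorbs the factor $k^{m/2}$. The integrand is then bounded by a constant times $e^{-c'|t'|^2}\prod_{j\ge2}|\varphi_m(s_j)|$. By dominated convergence, it remains to find its limit for fixed $t'$ and $s_2,\dots,s_m$.

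**Step 4: the pointwise limit.** The matrices $\sigma^{i\ell_j}$ commute with $\tau$. Therefore $W\to\operatorname{Tr}\tau^{1-i\ell_0}\sigma^{i\ell_0}$, where $\ell_0=\sum_j\ell_j$. If $\ell_0\ne0$, then by hypothesis either this number has modulus less than one or some $\hat g(\ell_j)$ vanishes. In both cases the integrand tends to zero.

If $\ell_0=0$, the factors $\sigma^{i\ell_j}$ cancel in $W$. Write $y=t'/\sqrt k$, so that $T=\sum_jy_j$. Let $\zeta_j=1/m+is_j$ for $j\ge2$ and $\zeta_1=1-\sum_{j\ge2}\zeta_j$. With $H=\log\tau-D_\tau I$,

$$
e^{iD_\tau T}W=\operatorname{Tr}\Big(e^{-iTH}\prod_j\tau^{\zeta_j}\sigma^{iy_j}\Big).
$$

The matrix $H$ commutes with $\tau$, and $L=\log\sigma-H$ satisfies $\operatorname{Tr}\tau L=0$. Taylor expansion in $y$ therefore gives

$$
e^{iD_\tau T}W=1-Q[R](\zeta,y)+O(|y|^3),\qquad R(z)=\operatorname{Tr}\tau^{1-z}L\tau^zL .
$$

In the eigenbasis of $\tau$,

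$$
R(z)=v+\sum_lw_l(x_l^z+x_l^{1-z})=v+R_1(z).
$$

By Lemma B.1, $\Gamma_k^{iT}=e^{ikD_\tau T}(1+o(1))$. Thus $\Gamma_k^{iT}W^k\to e^{-Q[v+R_1](\zeta,t')}$.

The sum of $\prod_j\hat g(\ell_j)$ over all $\ell\in\Lambda^m$ with $\ell_0=0$ converges absolutely to $\langle G^m\rangle$. Letting $k\to\infty$ and then $S\to\infty$, we find that (B.5) tends to

$$
\frac{\langle G^m\rangle}{(2\pi)^{m-1}}\int_{s_1+\dots+s_m=0}\prod_j\varphi_m(s_j)\int_{\mathbb R^m}e^{-Q[v+R_1](\zeta,t)}\,dt\;ds_2\cdots ds_m . \tag{B.8}
$$

**Step 5: identification of the limit.** By the definition of $\mathcal K$,

$$
\int y^m\nu_\infty(dy)=\frac{\langle G^m\rangle}{(2\pi)^m}\int_0^\infty\!\!\int_{\mathbb R^m}e^{-vT^2/2}\operatorname{Tr}\prod_j\varphi(\theta/u)e^{it_jX}\,dt\,du .
$$

We have $\varphi(x)\le C\min\{x^{1/\alpha},x^{1/(2m)}\}$. By (B.3), the trace is therefore bounded by a constant times $e^{-c|t|^2}\min\{u^{-m/\alpha},u^{-1/2}\}$. So we may integrate over $u$ first.

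Lemma 5 applies term by term in the eigenbasis of $\theta$, because $\operatorname{Tr}\theta^{1/m}<\infty$. Formula (B.2) with $n=1$, together with $Q[v+R_1]=Q[R_1]+vT^2/2$, then gives exactly (B.8).

**Step 6: conclusion.** Fix an integer $m_0>\alpha$. All moments of the finite measures $y^{m_0}\nu_k(dy)$ converge to those of $y^{m_0}\nu_\infty(dy)$. By (B.7) the limiting moments satisfy Carleman's condition, so the measures converge weakly. Hence

$$
\nu_\infty((1,\infty))\le\liminf_k\nu_k((1,\infty))\le\limsup_k\nu_k((1,\infty))\le\nu_\infty([1,\infty)).
$$

By Step 1 and (B.4), the lower and upper limits of $\int N(Y_k(u))\,du$ are within $2/M$ of $c_\alpha\langle G^\alpha\rangle$. Since $M$ is arbitrary, the lemma follows. ∎

### B.4 Proof of Theorem 8

The nonresonant case follows from Lemmas B.1 and B.3.

In general, let $g$ and $G$ be as in Section 6.2. The function $G$ is smooth, positive, and periodic or constant. Thus $g_0=g/G$ is Schwartz. Its periodisation is identically one, so $\hat g_0$ vanishes on $\Lambda\setminus\{0\}$. We have

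$$
(\min G)\,g_0\le g\le(\max G)\,g_0,
$$

and $N(Y_k(u))$ is monotone in the function used in (B.1). Applying Lemma B.3 to the two outer functions gives the stated bounds. ∎

### B.5 Resonant orders

**Lemma B.4.** If $\rho$ and $\sigma$ are invertible and do not commute, then at most countably many $\alpha>1$ are resonant.

*Proof.* Since $\tau$ is invertible, $|\operatorname{Tr}\tau\,(\tau^{-i\ell}\sigma^{i\ell})|=1$ forces the unitary $\tau^{-i\ell}\sigma^{i\ell}$ to be scalar. At a resonant order, every logarithmic ratio of eigenvalues of $\tau$ therefore lies in the fixed countable set

$$
\{\log(\sigma_i/\sigma_j)+2\pi n/\ell:\ n\in\mathbb Z,\ \ell\in\Lambda\setminus\{0\},\ \text{all }i,j\}.
$$

By Rellich's theorem, the eigenvalues of $\sigma^{-\beta/2}\rho\sigma^{-\beta/2}$ can be labelled analytically in $\alpha$. As $\alpha\to\infty$ they tend to the eigenvalues of $\sigma^{-1/2}\rho\sigma^{-1/2}$, which are not all equal. So some logarithmic ratio of eigenvalues of $\tau$ is an unbounded, and hence nonconstant, analytic function of $\alpha$. The preimage of a countable set under such a function is countable. ∎
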